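# A Tight Cubic-Logarithmic Lower Bound for the Sequential Pretty-Good Measurement

Claude

*Autonomous unpublished manuscript*

## Abstract

The *sequential pretty-good measurement* (PGM) estimates properties of a quantum state drawn from a known finite ensemble. It divides the copies into equal blocks and measures each block with the PGM of the current posterior. Jeronimo, Huang, and Liu proved that this estimates $M$ expectation values to accuracy $\varepsilon$, with failure probability $\delta$, from $O(\varepsilon^{-2}\log^3(M/\delta))$ copies in any dimension. They asked whether the same measurement can do better.

We show that it cannot. For $\varepsilon\le1/24$, $\delta\le1/2$, and $M/\delta$ above a universal constant, its sample complexity in the worst case over ensembles and dimensions is

$$\Theta\!\left(\frac{\log^3(M/\delta)}{\varepsilon^2}\right).$$

The lower bound holds for every common block size and every decoder of the full history, even with commuting observables. We also show that their recovery measurement needs its random prefix length: on exactly $n$ copies it can have constant bias with $O(n^3)$ observables.

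Our proof constructs block states on which the PGM repeats one outcome while the posterior barely moves. Quantum data hiding then reproduces this behavior with identical copies of a state.

## 1 Introduction

In shadow tomography [Aar18], we are given copies of an unknown state $\rho$ and known observables $0\preceq E_1,\dots,E_M\preceq I$, and must estimate every $\operatorname{Tr}(E_j\rho)$. By minimax, it suffices to handle states drawn from an arbitrary known finite ensemble $\{(p_x,\rho_x)\}$.

Jeronimo, Huang, and Liu [JHL26] analyze two measurements for such an ensemble. The sequential PGM gives a cubic-logarithmic bound, and a recovery measurement on a random number of copies leads to a quadratic-logarithmic one. On a single block, however, the PGM has mean-square error at most that of the recovery measurement. They therefore leave open whether the sequential PGM also achieves $O(\varepsilon^{-2}\log^2M)$ [JHL26, Figure 1 and Appendix C].

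**Definition 1.1 (Error of the sequential PGM).** Draw $X\sim p$. In each round $s=1,\dots,r$, measure a fresh block $\rho_X^{\otimes n}$ with the PGM of the posterior ensemble given $Y_1,\dots,Y_{s-1}$, and call the outcome $Y_s$. Set

$$\Delta_M(n,r,\varepsilon):=\sup\ \min_{g}\ \Pr\Big[\max_{j\le M}\big|g_j(Y_1,\dots,Y_r)-\operatorname{Tr}(E_j\rho_X)\big|>\varepsilon\Big].$$

The supremum is over finite-dimensional spaces, finite ensembles, and lists of $M$ observables. The decoder $g$ may depend on all of these. Let $T_{\rm seq}(M,\varepsilon,\delta)$ be the least value of $nr$ for which $\Delta_M(n,r,\varepsilon)\le\delta$.

Logarithms are natural, and $c,C$ denote positive universal constants that may change between occurrences.

### 1.1 Our results

**Theorem 1.2 (Sample complexity).** For $0<\varepsilon\le1/24$, $0<\delta\le1/2$, and $M/\delta\ge C$,

$$T_{\rm seq}(M,\varepsilon,\delta)=\Theta\big(\varepsilon^{-2}\log^3(M/\delta)\big).$$

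The lower bound holds with commuting observables.

The upper bound is [JHL26, Corollary 3.3]. Commuting observables can be estimated directly from $O(\varepsilon^{-2}\log(M/\delta))$ copies, so the sequential PGM loses two logarithmic factors on our instances. The lower bound comes from an estimate for each block size and number of rounds.

**Theorem 1.3 (Error exponent).** Let $0<\varepsilon\le1/24$ and $L:=\varepsilon\sqrt n\ge1$. Then

$$\log\frac1{\Delta_1(n,r,\varepsilon)}\le
\begin{cases}
C\,r\log(2L/r), & r\le L,\\
C\,(L\sqrt\lambda+\lambda), & r>L,\quad \lambda:=1+\log(r/L).
\end{cases}$$

The posterior localization theorem [JHL26, Theorem 3.1] gives $\Delta_1\le(3r/L)^{2r}$. The exponent is therefore $\Theta(r\log(L/r))$ throughout $r\le L/6$. The second case says that further rounds help very little, which forces the blocks to be long.

**Corollary 1.4 (Block size).** Suppose $0<\varepsilon\le1/24$ and $\Delta_M(n,r,\varepsilon)\le1/2$. As $M\to\infty$:

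1. If $r\le(\log M)^{O(1)}$, then $n=\Omega(\varepsilon^{-2}\log^2M/\log\log M)$.
2. If $n=O(\varepsilon^{-2}\log M)$, then $r\ge M^{\Omega(1)}$.

Our last result concerns the second measurement of [JHL26]. For a measurement that outputs an ensemble label $Y$, define its *bias* as

$$\sum_xp_x\max_{j\le M}\Big|\operatorname{Tr}(E_j\rho_x)-\mathbb E\big[\operatorname{Tr}(E_j\rho_Y)\mid X=x\big]\Big|.$$

The recovery measurement on a prefix of uniformly random length in $\{0,\dots,n-1\}$ has bias at most $\sqrt{\log(2M)/n}$ [JHL26, Corollary 4.4]. Using all the copies destroys this guarantee.

**Theorem 1.5 (Fixed prefix).** For every $n\ge1$ there are a finite ensemble and $O(n^3)$ commuting observables for which the recovery measurement on exactly $n$ copies has bias at least $1/20$.

These are lower bounds for the specified measurements, built from the true prior. They do not bound the complexity of unrestricted shadow tomography. Our ensembles have very large dimension, and we make no claim about sequential procedures whose block size varies between rounds.

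### 1.2 Relation to previous work

**Shadow tomography.** The dimension-free bound $O(\varepsilon^{-2}\log M\log(M/\delta))$ was obtained in [JHL26] and, concurrently, by Grewal, Pelecanos, Spilecki, Tang, and Wright [GPSTW26]. The general lower bound is $\Omega(\varepsilon^{-2}\log M)$ [Aar18]. Building on Nöller, Tran, Gachechiladze, and Kueng [NTGK25], Li [Li26] shows that polylogarithmic sample complexity at constant accuracy requires blocks of size $\Omega(\log M)$ for every protocol. Corollary 1.4 gives a nearly quadratically larger requirement for the sequential PGM.

**Pretty-good measurement.** The PGM is near-optimal for state discrimination [BK02] and for mean-square error [MLW25]. The closest negative result is in [GPSTW26], which gives ensembles on which the plug-in estimate from one PGM on $n$ copies fails with probability $1/\operatorname{poly}(n)$. Such a tail does not determine what happens under repetition, because the update changes the measurement and a decoder can use the whole history. Our construction controls both. The authors of [GPSTW26] also conjecture that some observable-independent measurement solves the average-case problem with $O(\varepsilon^{-2}\log M)$ copies. Theorem 1.2 excludes the sequential PGM as a candidate.

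**Data hiding.** Section 4 uses three known ideas. Security against local measurements is proved by partial transposition [DLT02]. Tensor powers of separable Werner states can hide a bit [EW02]. A quantum state can be hidden by hiding the key of a Pauli one-time pad [DHT03]. We combine them so that each block of $n$ identical copies opens exactly one auxiliary register.

### 1.3 Proof roadmap and organization

Section 2 fixes conventions and states two perturbation bounds.

Section 3 works with block states that carry an auxiliary *tag* register. We place labels $0,\dots,m$ along an interval of expectation values of length $\Theta(\varepsilon)$, with roughly geometrically decreasing weights. The labels between $0$ and $j$ supply vectors that form a path, and this path makes the PGM report $0$ on input $j$. We then equalize the likelihoods of the outcome $0$, so that observing it hardly changes the posterior. When $r\approx L$, the ambiguity between $0$ and $m$ survives with probability $e^{-O(L)}$, while $nr\approx L^3/\varepsilon^2$. This is the source of the cube.

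Section 4 replaces the tagged states by identical copies. Section 5 takes products of the resulting ensembles and proves the theorems.

## 2 Finite ensembles and the two measurements

### 2.1 Conventions

Let $\mathbf A=(A_x)$ be a finite family of positive operators with sum $S$. Powers of $S$ are taken on its support and extended by zero. For $u\in\mathbb R$, put

$$G_y^u:=S^{-(1+\mathrm iu)/2}A_yS^{-(1-\mathrm iu)/2},\qquad P^u_{\mathbf A}(x,y):=\operatorname{Tr}(G_y^uA_x).$$

The PGM is the case $u=0$, where we omit the superscript. The recovery measurement has effects $\int\beta_0(u)G_y^u\,du$, with probability density $\beta_0(u)=\pi/(4\cosh^2(\pi u/2))$. How these measurements are completed on $\ker S$ affects no probability below.

Both marginals of $P^u_{\mathbf A}$ equal $(\operatorname{Tr}A_x)_x$, and $P_{\mathbf A}$ is symmetric. Merging labels adds their effects, and rescaling the whole family leaves the effects unchanged. The effects respect direct sums and tensor products of families. Finally, $P^u_{\mathbf A}$ is unchanged if we tensor every $A_x$ with one fixed state or conjugate by one isometry.

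The sequential PGM makes sense for arbitrary block states $\sigma_x$ in place of $\rho_x^{\otimes n}$. We write $p^s$ for its posterior after $s$ rounds.

### 2.2 Two perturbation bounds

The following bounds are dimension-free. Both are proved in Appendix A.

**Lemma 2.1.** If $\mathbf A$ and $\mathbf A'$ each have total trace one and $\sum_x\|A_x-A_x'\|_1\le\eta$, then

$$\sum_{x,y}\big|P^u_{\mathbf A}(x,y)-P^u_{\mathbf A'}(x,y)\big|\le(6+2|u|)\sqrt\eta.$$

For a real vector $\xi=(\xi_x)$, let $S_\xi=\sum_xe^{\xi_x}A_x$. On $\operatorname{supp}S$ define the isometry

$$V_\xi\psi:=\big(e^{\xi_y/2}A_y^{1/2}S_\xi^{-1/2}\psi\big)_y.$$

The PGM of $(e^{\xi_x}A_x)$ applies $V_\xi$ and reads the index $y$.

**Lemma 2.2.** For a unit vector $\psi\in\operatorname{supp}S$, let $\chi(\psi):=\langle\psi,S\psi\rangle\langle\psi,S^{-1}\psi\rangle\ge1$. If $\|\xi\|_\infty\le1$, then

$$\|(V_\xi-V_0)\psi\|\le(5+\log\chi(\psi))\,\|\xi\|_\infty.$$

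## 3 Stalling the posterior

### 3.1 The PGM on a path

Let $e_1,\dots,e_j$ be orthonormal, and let $f_1,\dots,f_j>0$ with $f_j=1$. Define

$$v_0=\frac{e_1}{f_1},\qquad v_i=\frac{e_{i+1}}{f_{i+1}}-\frac{e_i}{f_i}\quad(0<i<j),\qquad v_j=e_j. \tag{1}$$

Then $v_0+\dots+v_{j-1}=v_j$. With suitable weights, this relation makes the PGM report $0$ on input $v_j$, although $v_0\perp v_j$ for $j\ge2$.

**Lemma 3.1.** Consider the family $(c_iv_iv_i^*)_{i=0}^j$ with all $c_i>0$. Put $\varrho=\sum_{0\le i<j}1/c_i$ and $\bar f=\sum_{1\le i<j}f_i$. Then

$$1-\langle e_j,G_0^ue_j\rangle\le(c_0\varrho-1)+c_j\varrho+2(1+|u|)\bar f.$$

*Proof.* Set $\iota=(1+c_j\varrho)^{-1}$, $\varphi_i=\iota\sum_{k<i}1/c_k$, and $h=\sum_{i=1}^j\varphi_if_ie_i$. Then $\langle v_i,h\rangle=\iota/c_i$ for $i<j$, and $\langle v_j,h\rangle=\iota\varrho$. Hence

$$Sh=\iota\sum_{i<j}v_i+c_j\iota\varrho\,e_j=e_j.$$

The operator $S$ is invertible on the span of the $e_i$. Let $N=S^{-1}/\varphi_j$. Since $0\le\varphi_i\le\varphi_j$, we have $\|Ne_j-e_j\|\le\bar f$. The function $s\mapsto s^{1+\mathrm iu}$ is $(1+|u|)$-Lipschitz on $[0,\infty)$, and $|\sqrt s-1|\le|s-1|$. The spectral theorem therefore gives

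$$\|N^{(1+\mathrm iu)/2}e_j-e_j\|\le(1+|u|)\bar f.$$

Write $G_0^u=gg^*$ with $g=\sqrt{c_0}\,S^{-(1+\mathrm iu)/2}v_0$, so that $\|g\|\le1$. Then

$$\big|\langle g,N^{(1+\mathrm iu)/2}e_j\rangle\big|^2=\frac{c_0}{\varphi_j}\langle v_0,h\rangle^2=\frac1{c_0\varrho\,(1+c_j\varrho)}.$$

This number lies between $1-(c_0\varrho-1)-c_j\varrho$ and $1$. Replacing $N^{(1+\mathrm iu)/2}e_j$ by $e_j$ changes the inner product by at most $(1+|u|)\bar f$. Both moduli are at most one, so the squared modulus changes by at most twice that amount. ∎

### 3.2 Paths inside tagged powers

**Definition 3.2.** A state $\sigma$ on $\mathcal H^{\otimes n}\otimes\mathcal T$ is a *tagged power* of $\rho$ if there is a finite convex decomposition $\rho=\sum_a\nu(a)\phi_a$ into states such that

$$\sigma=\sum_{\mathbf a}\nu(a_1)\cdots\nu(a_n)\ \phi_{a_1}\otimes\dots\otimes\phi_{a_n}\otimes\tau_{\mathbf a}.$$

Here each $\tau_{\mathbf a}$ is a state that does not depend on the order of $a_1,\dots,a_n$.

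Fix $n$, $\varepsilon\le1/24$, and an integer $m\ge1$, and write $L=\varepsilon\sqrt n$. Let $d=m\lfloor1/(6\varepsilon)\rfloor\ge4m$ and $\alpha=2\pi/d$. On $\mathbb Z_d$ take the even probability distribution $\mu(k)=(1+\frac12\cos\alpha k)/d$, and define

$$\rho_i=\sum_k\mu(k-i)|k\rangle\langle k|,\qquad E=\sum_k\frac{1+\sin\alpha k}{2}|k\rangle\langle k|,\qquad R_i|k\rangle=|2i-k\rangle.$$

The reflection $R_i$ commutes with $\rho_i$. The expectation values are $\theta_i:=\operatorname{Tr}(E\rho_i)=\frac12+\frac18\sin\alpha i$. Since $\alpha m\le\pi/2$,

$$\theta_m-\theta_0\ge\frac m{2d}\ge3\varepsilon. \tag{2}$$

For $z\in\mathbb Z_d^n$, let $Q_0(z)=\prod_l\mu(z_l)$ and $Q_1(z)=\prod_l\mu(z_l+1)$. We read the subscript of $Q$ modulo two. From $\mu\ge1/(2d)$, $|\mu(k+1)-\mu(k)|\le\alpha/(2d)$, and $\alpha\le24\pi\varepsilon/m$, we get

$$\sum_z\frac{Q_0(z)^2}{Q_1(z)}\le(1+\alpha^2/2)^n\le\Gamma:=\exp(288\pi^2L^2/m^2).$$

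Consequently,

$$\mathbb E_{z\sim Q_0}\big[Q_a(z)/Q_{a'}(z)\big]\le\Gamma\qquad\text{for all }a,a'. \tag{3}$$

Choose $\kappa,\gamma>0$ such that

$$\omega:=\frac{5\Gamma\gamma}{\min\{\kappa,1\}}\le\frac12,\qquad\text{and put}\qquad b:=\frac{2\gamma^{-4}}{e^\kappa-1},\qquad W_j:=e^{-4\kappa j}. \tag{4}$$

The tag space contains orthonormal vectors $|j,i\rangle$ for $1\le i\le j\le m$. Set $f_{jj}=1$ and $f_{ji}=\gamma e^{-\kappa(j-i)}$ for $1\le i<j$. Define maps $F_{ji}$ from the $n$-copy space to the tagged space, together with coefficients $c_{ji}$, by

$$\begin{aligned}
F_{j0}&=f_{j1}^{-1}\,I\otimes|j,1\rangle, & c_{j0}&=1,\\
F_{ji}&=f_{j,i+1}^{-1}\,I\otimes|j,i+1\rangle-f_{ji}^{-1}\,R_i^{\otimes n}\otimes|j,i\rangle, & c_{ji}&=f_{ji}^{-1}\quad(0<i<j),\\
F_{jj}&=I\otimes|j,j\rangle, & c_{jj}&=\gamma.
\end{aligned}$$

For $0\le i\le m$, let

$$B_i:=\sum_{j=\max\{i,1\}}^mW_jc_{ji}\,F_{ji}\,\rho_i^{\otimes n}F_{ji}^*.$$

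This family is a direct sum of paths. To see this, fix $j$ and $z\in\mathbb Z_d^n$, and set

$$z^{(j)}=j\mathbf 1+z,\qquad z^{(i)}=2i\mathbf 1-z^{(i+1)}\quad(0\le i<j),\qquad e_i=|z^{(i)}\rangle|j,i\rangle\quad(1\le i\le j).$$

Each map $z\mapsto z^{(i)}$ is a bijection, so different pairs $(j,z)$ give orthogonal subspaces. With $f_i=f_{ji}$ in (1), we have $F_{ji}|z^{(i+1)}\rangle=v_i$ for $i<j$ and $F_{jj}|z^{(j)}\rangle=v_j$.

The difference $z^{(i)}-i\mathbf 1$ equals $z$ when $j-i$ is even and $-z-\mathbf 1$ when it is odd. Moreover, $\rho_i^{\otimes n}$ gives $z^{(i)}$ and $z^{(i+1)}$ the same weight. Thus on the subspace $(j,z)$, the operator $B_i$ vanishes for $i>j$, and for $i\le j$ it equals

$$c_iv_iv_i^*,\qquad c_i=W_jc_{ji}Q_{j-i}(z). \tag{5}$$

**Lemma 3.3.** The family $(B_i)$ has the following properties.

1. Each $B_i/\operatorname{Tr}B_i$ is a tagged power of $\rho_i$. This remains true if a term $\rho_i^{\otimes n}\otimes\tau$ with $\tau\succeq0$ is added before normalizing.
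2. For $i\ge1$, $\gamma W_i\le\operatorname{Tr}B_i\le(1+b)\gamma W_i$. Also $\operatorname{Tr}B_0\le b$ and $\sum_{i\ge1}\operatorname{Tr}B_i\le1+b$.
3. For $j\ge1$, $\operatorname{Tr}(G_0^uB_j)\ge\big(1-(1+|u|)\omega\big)\gamma W_j$.

*Proof.* For (1), decompose $\rho_i$ in a common eigenbasis of $\rho_i$ and $R_i$. The map $F_{ji}$ sends a product of $n$ basis vectors to the same product tensored with a tag vector. That vector depends only on the product of the $n$ eigenvalues $\pm1$ of $R_i$, and its norm does not depend on this sign. Hence the tags are symmetric and all have the same trace, also after adding $\tau$.

For (2), the term $j=i$ of $B_i$ has trace $\gamma W_i$. A term with $j>i\ge1$ has trace at most

$$2W_jf_{ji}^{-3}=2\gamma^{-3}W_ie^{-\kappa(j-i)},$$

and these bounds sum to at most $b\gamma W_i$. Next, $\operatorname{Tr}B_0\le\gamma^{-2}\sum_{j\ge1}e^{-2\kappa j}\le b$. The last bound follows from $\gamma\sum_{i\ge1}W_i\le\gamma/(4\kappa)\le1$.

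For (3), keep only the term of $B_j$ containing $F_{jj}$. It equals $\gamma W_j$ times the average of $e_je_j^*$ over $z\sim Q_0$. Apply Lemma 3.1 to (5) and average using (3). The probability of an outcome other than $0$ is at most

$$\Gamma\bar f+\Gamma\gamma(1+\bar f)+2(1+|u|)\bar f.$$

Since $\bar f\le\gamma/\kappa\le1$, this is at most $(1+|u|)\omega$. ∎

### 3.3 Equalizing the likelihoods

Let $q:=(1-\omega)/(1+b)$. For $i\ge1$, Lemma 3.3 gives

$$w_i:=q^{-1}\operatorname{Tr}(G_0B_i)\ge\operatorname{Tr}B_i.$$

Enlarge the tag space by new, mutually orthogonal pure states $\tau_0,\dots,\tau_m$, and add a label $*$ with $\rho_*=\rho_0$. Define

$$\begin{aligned}
A_i&=B_i+(w_i-\operatorname{Tr}B_i)\,\rho_i^{\otimes n}\otimes\tau_i\qquad(1\le i\le m),\\
A_0&=B_0+qZ\,\rho_0^{\otimes n}\otimes\tau_0,\\
A_*&=(1-q)Z\,\rho_0^{\otimes n}\otimes\tau_0.
\end{aligned}$$

The number $Z$ is given by

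$$\Lambda=5+\log\frac{4(1+b)e^{4\kappa}}{\gamma},\quad D=\frac{6\Lambda\sqrt{1-q}}q,\quad \zeta=\frac{q\sqrt{1-q}}{12\Lambda},\quad Z=\frac{2(1+b)\,r(1+D)^r}{q^2\zeta}. \tag{6}$$

Put $w_x=\operatorname{Tr}A_x$, $\sigma_x=A_x/w_x$, and $p_x=w_x/\sum_yw_y$. Each $\sigma_x$ is a tagged power of $\rho_x$.

On the paths, the effect $G_0$ is unchanged. It is zero on the tags $\tau_1,\dots,\tau_m$ and equals $qI$ on the tag $\tau_0$. Therefore

$$\operatorname{Tr}(G_0\sigma_x)=q\qquad\text{for every }x\ne0. \tag{7}$$

Label $0$ has a slightly different likelihood. The large value of $Z$ keeps the effect of this discrepancy small for $r$ rounds.

**Proposition 3.4.** The sequential PGM on the block ensemble $\{(p_x,\sigma_x)\}$ satisfies

$$\mathbb E\min\{p_0^r,p_m^r\}\ge\frac{\gamma e^{-4\kappa m}q^r}{6Z}. \tag{8}$$

*Proof.* Let $q_x(\xi)$ be the probability of outcome $0$ on $\sigma_x$ under the PGM of $(e^{\xi_y}A_y)$. We first bound its dependence on $\xi$.

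For $x\ne0$, write $\sigma_x$ as a mixture of normalized path vectors and standard basis vectors carrying the new tags. The latter are eigenvectors of $S=\sum_yA_y$, so they have $\chi=1$.

On a path, let $a_i=c_i\|v_i\|^2$ and $\psi=v_i/\|v_i\|$. Since $S\succeq a_i\psi\psi^*$, we have $\langle\psi,S^{-1}\psi\rangle\le1/a_i$. Since $v_k\perp v_i$ for $|k-i|\ge2$, it follows that

$$a_i\chi(\psi)\le a_{i-1}+a_i+a_{i+1},$$

where missing terms are zero. Summing over paths, the mean of $\chi$ in the mixture for $\sigma_i$ is at most

$$1+\frac{\operatorname{Tr}(B_{i-1}+B_i+B_{i+1})}{w_i}\le1+\frac{3(1+b)W_{i-1}}{\gamma W_i}\le\frac{4(1+b)e^{4\kappa}}\gamma.$$

The function $(5+\log t)^2$ is increasing and concave for $t\ge1$. Lemma 2.2 and Jensen's inequality thus give

$$\|(V_\xi-V_0)\sigma_x^{1/2}\|_2\le\Lambda\|\xi\|_\infty\qquad(x\ne0,\ \|\xi\|_\infty\le1).$$

Projecting onto the outcomes other than $0$ and using (7), we obtain

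$$\Big|\sqrt{1-q_x(\xi)}-\sqrt{1-q}\Big|\le\Lambda\|\xi\|_\infty.$$

Suppose $\|\xi\|_\infty\le\zeta$. Then for $x\ne0$,

$$|q_x(\xi)-q|\le3\Lambda\sqrt{1-q}\,\|\xi\|_\infty\le q/4.$$

The state $\sigma_0$ is a mixture in which $\sigma_*$ has weight at least $1-b/(qZ)$. Hence $|q_0(\xi)-q_*(\xi)|\le b/(qZ)\le q/4$. Using $|\log(1+t)|\le2|t|$ for $|t|\le1/2$, we conclude that for every label $x$,

$$\Big|\log\frac{q_x(\xi)}q\Big|\le D\|\xi\|_\infty+\frac{2b}{q^2Z}. \tag{9}$$

Now follow the history $Y_1=\dots=Y_r=0$. After $s$ rounds its posterior is proportional to $w_xe^{\xi_x^s}$, where

$$\xi^0=0,\qquad \xi_x^{s+1}=\xi_x^s+\log\big(q_x(\xi^s)/q\big).$$

By (9) and induction,

$$\|\xi^s\|_\infty\le s(1+D)^s\frac{2b}{q^2Z}\le\zeta\qquad(s\le r).$$

The total weight is at most $Z+b+(1+b)/q\le2Z$. Also $w_m\ge\gamma W_m$ and $w_0\ge qZ\ge1\ge\gamma W_m$. So for both $x=0$ and $x=m$,

$$\Pr[X=x,\ Y_1=\dots=Y_r=0]=p_xq^re^{\xi_x^r}\ge\frac{\gamma W_mq^r}{2eZ}.$$

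The left side of (8) is the sum, over all histories, of the smaller of the joint probabilities with $X=0$ and with $X=m$. This one history therefore proves (8). ∎

### 3.4 Choice of parameters

**Proposition 3.5.** Under the hypotheses of Theorem 1.3, one can choose $m,\kappa,\gamma$ so that $-\log\mathbb E\min\{p_0^r,p_m^r\}$ is at most the bound stated in that theorem.

*Proof.* Suppose first that $r\le L$. Take

$$m=\lceil L\rceil,\qquad\kappa=r/L,\qquad\gamma=\kappa/(10\Gamma).$$

Then $\Gamma=O(1)$, $\omega=1/2$, $q\le1/2$, and $b=O(\kappa^{-5})$. Each of $1/\gamma$, $1+b$, $1/q$, $\Lambda$, $1+D$, and $1/\zeta$ is at most $(2/\kappa)^C$. Since $\kappa m\le2r$ and $\log r\le r$, the right side of (8) is at least $(2L/r)^{-Cr}$.

Suppose next that $r>L$, so $\lambda=1+\log(r/L)>1$. Take

$$m=\lceil L/\sqrt\lambda\rceil,\qquad\gamma=\frac{e^{-4\lambda}}{5\Gamma},\qquad e^\kappa=1+2\gamma^{-4}e^{4\lambda}.$$

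Then $\log\Gamma=O(\lambda)$ and $1\le\kappa=O(\lambda)$. We have $\omega=b=e^{-4\lambda}$, so $b\le1-q\le2b$. It follows that $\Lambda$, $\log(1/\gamma)$, and $\log(1/\zeta)$ are $O(\lambda)$, and that $D=O(\lambda e^{-2\lambda})=O(e^{-\lambda})$. Since $re^{-\lambda}\le L$,

$$r\log(1/q)+r\log(1+D)=O(L).$$

Finally, $\log r\le\lambda+L$ and $\kappa m=O(L\sqrt\lambda+\lambda)$. Substituting into (6) and (8) gives the claim. ∎

## 4 From tagged powers to identical copies

Let $\{(p_x,\sigma_x)\}$ be any finite ensemble in which $\sigma_x$ is a tagged power of $\rho_x$, and let $0\preceq E\preceq I$. We refine each label $x$ by a random key $K$. The PGM will then output keys and update its beliefs about them, so we must show that this does not help it learn $x$.

### 4.1 A simulation by data hiding

A POVM on several blocks is *separable* if each effect is a sum of tensor products of positive one-block operators. Every procedure that adaptively measures one block at a time has this form.

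**Theorem 4.1.** For every integer $t\ge1$ and every $\eta>0$, there are a finite-dimensional space, an observable $0\preceq\widehat E\preceq I$, and for each $x$ a finitely supported random key $K$ and states $\widehat\rho_{x,K}$ with the following properties. Write $\widehat\sigma_x=\mathbb E_K\widehat\rho_{x,K}^{\otimes n}$.

**(a)** $\mathbb E_K\big|\operatorname{Tr}(\widehat E\widehat\rho_{x,K})-\operatorname{Tr}(E\rho_x)\big|\le\eta$.

**(b)** There are a state $J$ and an isometry $U$, independent of $x$, such that $\|\widehat\sigma_x-U(\sigma_x\otimes J)U^*\|_1\le\eta$.

**(c)** For every separable POVM on $t$ blocks of $n$ copies, the outcome laws on $\mathbb E_K\widehat\rho_{x,K}^{\otimes nt}$ and $\widehat\sigma_x^{\otimes t}$ are within $\eta$ in total variation.

*Proof.* **Locks.** On $(\mathbb C^{d'}\otimes\mathbb C^{d'})^{\otimes h}$ with $d'\ge2$, let $\mathsf L_0$ be maximally mixed. Let $\mathsf L_1$ be the $h$-th tensor power of the normalized projector onto the symmetric subspace. We regard both as bipartite states and call them locks.

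Both locks have maximally mixed marginals. Both are separable, because the normalized symmetric projector is the Haar average of $\psi\psi^*\otimes\psi\psi^*$. By Carathéodory's theorem they have finite decompositions into product states, which we fix.

Let $\Pi$ project onto the support of $\mathsf L_1$. The partial transpose of one factor of $\mathsf L_1$ is a mixture of the maximally mixed state and a maximally entangled state, the latter with weight $1/(d'+1)$. Hence

$$\operatorname{Tr}(\Pi\mathsf L_0)\le(3/4)^h,\qquad\|(\mathsf L_1-\mathsf L_0)^{\rm pt}\|_1\le\frac{2h}{d'+1}. \tag{10}$$

Both bounds become arbitrarily small if we choose $h$ and then $d'$ large.

**The states.** Embed the tag space in $\ell$ qubits, and index their Pauli operators $P_g$ by $g\in\{0,1\}^{2\ell}$. Fix $x$, and let $\nu,\phi_a,\tau_{\mathbf a}$ describe $\sigma_x$ as in Definition 3.2. Distribute registers to $N$ parties as follows.

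1. Draw independent letters $a_1,\dots,a_N\sim\nu$. Party $i$ receives $\phi_{a_i}$.
2. For each $n$-element set $\mathcal I\subseteq[N]$, call its least element the *leader*. Draw independent uniform strings $g_{\mathcal I,i}\in\{0,1\}^{2\ell}$ for the other members $i$. The leader receives $P_g\tau_{\mathbf a_{\mathcal I}}P_g^*$, where $g$ is the XOR of these strings.
3. For each bit of each $g_{\mathcal I,i}$, with value $\beta$, independently sample a product state from the decomposition of $\mathsf L_\beta$. The leader receives one factor and party $i$ receives the other.

The key $K$ records all these choices. Given $K$, the parties are in a product state $\psi_1\otimes\dots\otimes\psi_N$. Define

$$\widehat\rho_{x,K}=\frac1N\bigoplus_{i=1}^N\psi_i,$$

and let $\widehat E$ act as $E$ on the first register of each summand. Its expectation is an average of $N$ independent $[0,1]$-valued variables with mean $\operatorname{Tr}(E\rho_x)$. This proves (a) for large $N$.

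**Several blocks.** Taking $nt$ copies samples $nt$ independent uniform party indices. They are distinct except with probability $(nt)^2/N$. Choose $N$ large enough that this probability is at most $\eta/4$ and (a) holds. The number of locks is now fixed, and it does not depend on $h$ or $d'$.

Fix distinct indices, and condition on the letters and strings. After averaging over the remaining choices, a lock with both halves present is in the state $\mathsf L_\beta$. A lone half is maximally mixed.

Replace by $\mathsf L_0$, one at a time, every lock whose halves lie in different blocks. Consider one replacement, and transpose one of the two blocks involved. The effect of an event of a separable POVM remains between $0$ and $I$. The state of all other registers is separable across blocks, so it remains a state. The probability of the event thus changes by at most $\|(\mathsf L_1-\mathsf L_0)^{\rm pt}\|_1$. By (10), we can make the total change at most $\eta/2$.

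After the replacements, average over the strings. Consider a set $\mathcal I$ that is not the index set of a block. If its leader is present, then some $i\in\mathcal I$ is outside the leader's block. The string $g_{\mathcal I,i}$ now affects only the Pauli pad, so the tag of $\mathcal I$ is maximally mixed and independent of everything else. The locks of $\mathcal I$ are independent, and each lies within one block or is maximally mixed.

Different blocks also have independent letters. The averaged state is therefore a product over blocks, and each factor is the state of that block when it is sampled alone. This is exactly $\widehat\sigma_x^{\otimes t}$ conditioned on the same indices, which proves (c).

**One block.** By the same description, a block with distinct indices is, up to the order of its registers, in the state

$$\mathbb E_{\mathbf g}\big[(I\otimes P_g)\sigma_x(I\otimes P_g)^*\otimes\mathsf L_{\mathbf g}\big]\otimes J'.$$

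Here $\mathbf g$ lists the $2\ell(n-1)$ bits of the block's own index set, $\mathsf L_{\mathbf g}$ is the product of their locks, and $J'$ does not depend on $x$.

In these locks, replace $\mathsf L_0$ by $(I-\Pi)/\operatorname{Tr}(I-\Pi)$. This costs at most $2(3/4)^h$ per lock in trace norm. The projectors $\Pi$ now read $\mathbf g$ exactly, so a unitary controlled by them removes the pad. What remains is $\sigma_x$ tensored with a state independent of $x$.

Take the direct sum over ordered tuples of distinct indices to define $U$ and $J$. Repeated indices cost at most $\eta/2$ in trace norm, so (b) holds for large $h$. ∎

### 4.2 Convergence of the posterior

Run the sequential PGM with block size $n$ on the ensemble with labels $(X,K)$ from Theorem 4.1, taking $t=r+1$. Let $H_s$ be its full history after $s$ rounds, including the output keys. Put $\widehat p_x^{\,s}=\Pr[X=x\mid H_s]$.

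**Proposition 4.2.** For every continuous function $f$ on the probability simplex,

$$\mathbb Ef(\widehat p^{\,r})\longrightarrow\mathbb Ef(p^r)\qquad\text{as }\eta\to0.$$

*Proof.* Fix $s<r$. We first show that every one-block effect $O$, which may depend on $(H_s,X)$, satisfies

$$\mathbb E\big|\operatorname{Tr}O(\widehat\rho_{X,K}^{\otimes n}-\widehat\sigma_X)\big|^2\le2\eta. \tag{11}$$

Condition on $X=x$. After the first $s$ rounds, measure $\{O,I-O\}$ on two further blocks, and let $b_1,b_2$ indicate acceptance. The conditional expectation in (11) equals

$$\mathbb E\big[(b_1-\operatorname{Tr}O\widehat\sigma_x)(b_2-\operatorname{Tr}O\widehat\sigma_x)\big].$$

This would be zero if the blocks were independent copies of $\widehat\sigma_x$. The integrand has modulus at most one, so (c) proves (11).

Define

$$\widehat A_x=\sum_k\Pr[X=x,K=k\mid H_s]\ \widehat\rho_{x,k}^{\otimes n}.$$

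The difference $\widehat A_x-\widehat p_x^{\,s}\widehat\sigma_x$ is traceless. Applying (11) to the projector onto its positive part gives

$$\mathbb E\sum_x\|\widehat A_x-\widehat p_x^{\,s}\widehat\sigma_x\|_1\le2\sqrt{2\eta}. \tag{12}$$

For a prior $v$, let $P_v$ be the joint law of the PGM for $(v_x\sigma_x)$. Write $\Psi_y(v)=P_v(\cdot,y)/v_y$ for the corresponding posterior update. By (12), property (b), and Lemma 2.1,

$$\mathbb E\sum_{x,y}\big|P_{\widehat{\mathbf A}}(x,y)-P_{\widehat p^{\,s}}(x,y)\big|=o(1). \tag{13}$$

Let $(Y,K')$ be the next outcome, and let $(\widehat G_x)$ be the PGM of $\widehat{\mathbf A}$. Given $H_s$, the pair $(Y,K')$ has the same law as $(X,K)$. Symmetry of the PGM, followed by summation over the true key, gives

$$\widehat p_x^{\,s+1}=\operatorname{Tr}(\widehat G_x\widehat\rho_{Y,K'}^{\otimes n}).$$

By (11), this differs from $\operatorname{Tr}(\widehat G_x\widehat\sigma_Y)$ by $o(1)$ in mean. Furthermore, (12) and (13) give

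$$\mathbb E\big|\operatorname{Tr}(\widehat G_x\widehat\sigma_Y)-\Psi_Y(\widehat p^{\,s})_x\big|=\mathbb E\sum_y\big|\widehat p_y^{\,s}\operatorname{Tr}(\widehat G_x\widehat\sigma_y)-P_{\widehat p^{\,s}}(x,y)\big|=o(1).$$

Define $(\mathcal Mf)(v)=\sum_{y:v_y>0}v_yf(\Psi_y(v))$. Uniform continuity of $f$ now yields

$$\mathbb Ef(\widehat p^{\,s+1})=\mathbb E(\mathcal Mf)(\widehat p^{\,s})+o(1).$$

The function $\mathcal Mf$ is again continuous. Indeed, $P_v$ is continuous by Lemma 2.1, and a summand tends to zero when its weight $v_y$ does. Iterating $r$ times gives the limit $(\mathcal M^rf)(p)=\mathbb Ef(p^r)$. ∎

## 5 Lower bounds for the two measurements

### 5.1 One observable

*Proof of Theorem 1.3.* Apply Theorem 4.1 to the ensemble of Proposition 3.5. By (a), except with probability $2\eta/\varepsilon$, the true expectation value differs from $\theta_X$ by less than $\varepsilon/2$. In that case a correct estimate differs from $\theta_X$ by less than $3\varepsilon/2$. By (2), no number is this close to both $\theta_0$ and $\theta_m$. Every decoder therefore fails with probability at least

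$$\mathbb E\min\{\widehat p_0^{\,r},\widehat p_m^{\,r}\}-2\eta/\varepsilon.$$

Let $\eta\to0$ and use Propositions 4.2 and 3.5. ∎

Shorter blocks are handled by a classical example, given in Appendix B.

**Lemma 5.1.** If $\varepsilon\le1/24$ and $n\varepsilon^2\le1$, then $\Delta_1(n,r,\varepsilon)\ge c/(1+nr\varepsilon^2)$.

### 5.2 Many observables

**Lemma 5.2.** We have $\Delta_M\ge1-(1-\Delta_1)^M$, even when the $M$ observables are required to commute. In particular, $\Delta_M\le\delta\le1/2$ implies $\Delta_1\le2\delta/M$.

*Proof.* Take a one-observable instance with optimal failure probability $a$, and form the product of $M$ independent copies of it. Let $E_j$ act on factor $j$. The PGM of a product ensemble is a product, so the posterior remains a product and the $M$ histories are independent.

Given these histories, the events that the $M$ estimates are correct are independent. The probability of each is at most the optimal conditional success probability for that factor. Averaging bounds the overall success probability by $(1-a)^M$.

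The last assertion follows from $M\Delta_1\le-\log(1-\delta)\le2\delta$. ∎

*Proof of Theorem 1.2.* Let $T=nr$, so that $T\varepsilon^2=L^2r$. If $r\le L$, then

$$r\log(2L/r)\le Cr(L/r)^{2/3}=C(T\varepsilon^2)^{1/3}.$$

If $r>L\ge1$, then

$$L\sqrt\lambda+\lambda\le2L\lambda\le CL(r/L)^{1/3}=C(T\varepsilon^2)^{1/3}.$$

Theorem 1.3 and Lemma 5.1 thus give, for all $n$ and $r$,

$$\Delta_1(n,r,\varepsilon)\ge\exp\big(-C-C(T\varepsilon^2)^{1/3}\big). \tag{14}$$

If $\Delta_M\le\delta$, Lemma 5.2 yields $\log(M/(2\delta))\le C+C(T\varepsilon^2)^{1/3}$. For $M/\delta$ above a universal constant, this gives $T\ge c\,\varepsilon^{-2}\log^3(M/\delta)$.

Conversely, [JHL26, Corollary 3.3] states that $\Delta_M\le\delta$ for $r=\lceil\log_2(M/\delta)\rceil$ and $n=\lceil18r^2/\varepsilon^2\rceil$. ∎

*Proof of Corollary 1.4.* Lemma 5.2 gives $\Delta_1\le1/M$. Note that $r\log(2L/r)\le L$ for $r\le L$. Theorem 1.3 and Lemma 5.1 therefore give, in every case,

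$$\log M\le C\big(L\sqrt{\log(er)}+\log(er)\big).$$

Both claims follow by rearranging. ∎

The hard ensemble above depends on the block size. Unless $\varepsilon$ is very small, one ensemble defeats all block sizes at once.

**Corollary 5.3.** Let $M\ge C$ and $M^{-1/5}\le\varepsilon\le1/24$. There is one finite ensemble with $M$ commuting observables on which the sequential PGM fails with probability at least $1/2$, for every decoder and every $(n,r)$ with $nr\le c\,\varepsilon^{-2}\log^3M$.

*Proof.* Let $T=\lfloor c\,\varepsilon^{-2}\log^3M\rfloor$. For large $M$ we have $1\le T\le\sqrt M$. If $c$ is small, (14) supplies for each $n\le T$ a one-observable instance that fails with probability at least $M^{-1/4}$ after $\lfloor T/n\rfloor$ rounds. Using fewer rounds cannot lower this probability.

Take the product of $\lfloor M/T\rfloor$ copies of each instance, and pad the list with zero observables. As in Lemma 5.2, the success probability for any admissible $(n,r)$ is at most $(1-M^{-1/4})^{\lfloor M/T\rfloor}\le1/2$. ∎

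### 5.3 The recovery measurement with a fixed prefix

*Proof of Theorem 1.5.* Use the family $(B_i)$ of Section 3.2 with

$$\varepsilon=1/24,\qquad m=\lceil\sqrt n\rceil,\qquad\kappa=1/m,\qquad\gamma=\kappa/(40\Gamma).$$

Then $\Gamma=O(1)$, $\omega=1/8$, and $b=O(m^5)$. Normalize the family to an ensemble. Since $\operatorname{Tr}B_m=\gamma e^{-4}$, Lemma 3.3 gives $p_m\ge cm^{-6}$.

The bound $\beta_0(u)\le\pi e^{-\pi|u|}$ implies $\int|u|\beta_0(u)\,du\le1$. So by Lemma 3.3(3), the recovery measurement outputs $0$ on input $m$ with probability at least $3/4$. Here $d=4m$, and hence $\theta_i\le\theta_m=\theta_0+1/8$ for every $i$. It follows that

$$\mathbb E\big[(\theta_X-\theta_Y)\mathbf 1_{X=m}\big]\ge3p_m/32.$$

Apply Theorem 4.1, and write $\widehat\theta_{x,k}=\operatorname{Tr}(\widehat E\widehat\rho_{x,k})$. By (b) and Lemma 2.1, the joint law of $(X,Y)$ under the new recovery measurement tends to the old one as $\eta\to0$. The input $(X,K)$ and the output $(Y,K')$ both have the prior as their marginal, so (a) applies to both. For small $\eta$,

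$$\mathbb E\big[(\widehat\theta_{X,K}-\widehat\theta_{Y,K'})\mathbf 1_{X=m}\big]\ge p_m/12.$$

A conditional bias is at most one. The labels $(m,k)$ with conditional bias at least $1/16$ thus have prior mass at least $p_m/48$.

Take the product of $M=\lceil96/p_m\rceil=O(n^3)$ copies of this ensemble, with one observable on each factor. For each $u$ the effects $G^u$ factorize, so each coordinate of the output has the same conditional law as in the one-factor experiment. With probability at least $1-e^{-2}$, some coordinate of the input has conditional bias at least $1/16$. The bias is therefore at least $(1-e^{-2})/16>1/20$. ∎

## A Perturbation bounds

*Proof of Lemma 2.1.* We use the Powers–Størmer inequality $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ for positive $A,B$ [PS70]. We also use $\|f(A)-f(B)\|_2\le\operatorname{Lip}(f)\|A-B\|_2$, which follows by taking matrix elements between eigenbases of $A$ and $B$.

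Let $R=S^{(1-\mathrm iu)/2}$, and let $V$ be the column operator $(A_y^{1/2}S^{-(1-\mathrm iu)/2})_y$. Then $V$ is a contraction, $VR=(A_y^{1/2})_y$, and $RR^*=S$. Define $R'$ and $V'$ in the same way from $\mathbf A'$. The two inequalities give $\|R-R'\|_2\le(1+|u|)\sqrt\eta$. Hence

$$\|(V-V')R\|_2\le\|VR-V'R'\|_2+\|R-R'\|_2\le(2+|u|)\sqrt\eta.$$

The square of the left side equals $\sum_x\|(V-V')A_x^{1/2}\|_2^2$. Another application of Powers–Størmer gives

$$\Big(\sum_x\|VA_x^{1/2}-V'(A_x')^{1/2}\|_2^2\Big)^{1/2}\le(3+|u|)\sqrt\eta.$$

The $y$-component of $VA_x^{1/2}$ has Hilbert–Schmidt norm $P_{\mathbf A}^u(x,y)^{1/2}$. So the square roots of the two joint laws are within $(3+|u|)\sqrt\eta$ in $\ell_2$. By Cauchy–Schwarz, the laws are within twice that amount in $\ell_1$. ∎

Lemma 2.2 is a multiplicative perturbation bound for a polar factor, in the spirit of [Li97]. We need it on a single vector, with no dependence on the global condition number.

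*Proof of Lemma 2.2.* Work on $\operatorname{supp}S$. For $0\le t\le1$, put

$$V=V_{t\xi},\qquad R=S_{t\xi}^{1/2},\qquad\Xi=\bigoplus_y\xi_yI,\qquad N=V^*\Xi V.$$

Then $\|N\|\le\|\xi\|_\infty$. Differentiating in $t$ gives $\frac d{dt}(VR)=\frac12\Xi VR$ and $R\dot R+\dot RR=RNR$. Solving the second equation, we obtain

$$\dot V=\tfrac12\Xi V-V\int_0^\infty Re^{-sR}Ne^{-sR}\,ds.$$

Apply the integral to $\psi$, and split it at $s_0=1/\|R\psi\|$ and $s_1=\|R^{-1}\psi\|\ge s_0$. Throughout, $\|Re^{-sR}\|\le1/s$.

- On $[0,s_0]$, write $e^{-sR}\psi=\psi+(e^{-sR}-I)\psi$. The first part contributes $(I-e^{-s_0R})N\psi$, of norm at most $\|N\|$. The second contributes at most $\|N\|$, because $\|(e^{-sR}-I)\psi\|\le s/s_0$.
- On $[s_0,s_1]$, the contribution is at most $\|N\|\log(s_1/s_0)$.
- On $[s_1,\infty)$, we have $\|e^{-sR}\psi\|\le s_1/s$, so the contribution is at most $\|N\|$.

Since $e^{-1}S\preceq S_{t\xi}\preceq eS$, we have $s_1/s_0\le e\sqrt{\chi(\psi)}$. Thus

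$$\|\dot V\psi\|\le\Big(\frac92+\frac12\log\chi(\psi)\Big)\|\xi\|_\infty.$$

Integrating over $t$ proves the lemma. ∎

## B Short blocks

*Proof of Lemma 5.1.* Take two classical bit states with means $1/2$ and $1/2+3\varepsilon$, labeled $0$ and $1$. Their $n$-copy laws $\mu_0,\mu_1$ satisfy

$$v:=\sum\frac{(\mu_1-\mu_0)^2}{\mu_0}=(1+36\varepsilon^2)^n-1\le Cn\varepsilon^2.$$

Let $t$ be the current posterior probability of label $1$. On commuting states the PGM samples from the posterior given the observed block. Therefore

$$a:=\Pr[Y=1\mid X=1]-\Pr[Y=1\mid X=0]=t(1-t)\sum\frac{(\mu_1-\mu_0)^2}{(1-t)\mu_0+t\mu_1}\le tv.$$

By symmetry of the PGM, the updated posterior is $t+a(Y-t)$. Conditional on $X=1$, its mean is $t+(1-t)a^2\le t+t^2v^2$.

Start from $t_0=1/(16(1+rv^2))$, and stop the process if it exceeds $4t_0$. Conditional on $X=1$, the stopped value after $r$ rounds has mean at most $t_0+16rt_0^2v^2\le2t_0$. By Markov's inequality, with conditional probability at least $1/2$ the process is never stopped, and then $t_r\le1/4$.

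No estimate is correct for both labels. Every decoder therefore fails with probability at least

$$\mathbb E\min\{t_r,1-t_r\}\ge\Pr[X=1,\ t_r\le1/2]\ge t_0/2.$$

Since $n\varepsilon^2\le1$, we have $v^2\le Cn\varepsilon^2$, which gives the stated bound. ∎
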